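\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Optimal Sensing and Rate Allocation for Ordered Parallel Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that pays for every sample it measures must decide both what to measure and how finely to describe it. For independent Gaussian sources with separate budgets for sensing energy and rate, Liu, Simeone and Erkip found the allocation of minimum mean square error, assuming that the per-sample costs are constant and that a source with a larger variance is never more costly to sense. In this paper, their result is given a short, self-contained proof. A single scalar inequality bounds the distortion of every feasible allocation by an affine function of its sampling fractions, and a comparison of signs completes the argument. The Karush--Kuhn--Tucker conditions are not needed. For positive sensing costs in any order, the same allocation is also shown to be optimal for all budgets if and only if the variance-to-cost ratios are ordered as the variances are.
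\end{abstract}

\begin{IEEEkeywords}
Wireless sensor networks, sensing cost, rate-distortion theory, reverse water-filling.
\end{IEEEkeywords}

\section{Introduction}
A battery-powered sensor spends energy on acquiring data as well as on sending it. When several sources share one battery and one link, some samples may have to go unmeasured, and the bits must be divided among the rest. Liu, Simeone and Erkip \cite{LSE} studied this problem for parallel Gaussian sources with a constant sensing cost per sample. Their main result \cite[Proposition 1]{LSE} concerns separate energy and rate budgets in the \textit{ordered case}, where a larger variance never comes with a larger sensing cost. It shows that it is optimal to sense the sources in decreasing order of variance and to assign the rates by a weighted form of reverse water-filling.

\subsection{Contributions}
We give a simpler proof of this result in its full generality. The argument in \cite{LSE} first establishes convexity, equal treatment of identical sources, and the existence of a minimizer and of Lagrange multipliers. It then solves the Karush--Kuhn--Tucker (KKT) conditions case by case. Since the objective is not continuously differentiable where a source is unsensed, it must also discard classes of sources one at a time and solve the conditions again.

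Our proof needs none of these steps, because it compares the claimed solution directly with an arbitrary feasible allocation. Once each bit is charged at the price set by the water level, the best net gain from a measured sample is a number that depends only on the variance of its source and is nondecreasing in that variance. In the ordered case, the most valuable samples are thus also the cheapest, and taking them first is optimal.

The order on the costs enters one line of the proof. By examining that line, we also find the exact condition on positive sensing costs under which the allocation of \cite{LSE} is optimal for all budgets. The second problem of \cite{LSE}, in which one energy budget covers both sensing and transmission, is not treated here.

\subsection{Related Work}
Without sensing costs, the problem is solved by classical reverse water-filling \cite{CT}. With sensing costs, the only earlier proof known to us is that of \cite[Appendix A]{LSE}. A rate price already appears in \cite[Section III-A]{LSE}, where it explains the rates once the optimal sampling fractions are known. Our proof starts from that interpretation and uses the price to establish the optimality of the fractions as well. Fractional sampling was later studied for correlated sources in \cite{LSE2}, and under delay and buffer constraints in \cite{OGE}. In \cite{KEG}, water-filling over the spectral bands of largest energy is shown to be optimal for a stationary Gaussian process under bounded linear sampling at a limited rate, which is an analogue of the case of equal sensing costs.

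The tools used below are classical. Certifying an allocation by pricing its resources, without differentiability assumptions, is the method of Everett \cite{Everett}, which was applied to bit allocation in \cite{SG}. The last step is the greedy rule of Dantzig for the continuous knapsack problem \cite{Dantzig}, verified by the sign argument familiar from the Neyman--Pearson lemma. These works are cited for their ideas, and the proofs invoke no result from them.

Section II describes the model. Section III states the result for the ordered case and then turns to costs in arbitrary order, and Section IV concludes. The proofs are in the appendices.

\section{Problem Formulation}
We adopt the separate sensing/communication model of \cite{LSE}. There are $Q$ independent memoryless Gaussian sources, grouped into $K$ classes. Class $k$ has $q_k\geq 1$ sources, each with variance $\sigma_k^2$ and sensing cost $\epsilon_k\geq 0$ per sample. Throughout, the classes are labeled so that $\sigma_1^2>\dots>\sigma_K^2>0$.

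An \textit{allocation} gives the $i$th source of class $k$ a sampling fraction $\theta_{k,i}\in[0,1]$ and a rate $R_{k,i}\geq 0$. Sources in the same class may receive different values. The mean square error of this source is $\sigma_k^2 f(\theta_{k,i},R_{k,i})$, where
\begin{equation}
f(\theta,r)=1-\theta+\theta\,2^{-2r/\theta}\quad\text{for }\theta>0,\qquad f(0,r)=1.
\end{equation}
Given an energy budget $E>0$ and a rate budget $R>0$, the goal is to minimize
\begin{equation}
D=\sum_{k,i}\sigma_k^2 f(\theta_{k,i},R_{k,i})
\quad\text{subject to}\quad
\sum_{k,i}\epsilon_k\theta_{k,i}\leq E,\quad \sum_{k,i}R_{k,i}\leq R,
\label{eq:problem}
\end{equation}
where the sums run over all $Q$ sources. We write $\log_2^+x=\max(\log_2x,0)$.

\section{Separate Sensing and Communication}
This section first treats the ordered case and then determines how far its solution extends. As in \cite{LSE}, define the thresholds $e_0=r_0=0$, $e_K=r_K=+\infty$ and
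\begin{equation}
e_l=\sum_{j=1}^{l}q_j\epsilon_j,\qquad
r_l=\frac12\sum_{j=1}^{l}q_j\log_2\frac{\sigma_j^2}{\sigma_{l+1}^2},\qquad 1\leq l\leq K-1.
\end{equation}
Let $m$ be the index for which $e_{m-1}<E\leq e_m$. Spending the energy on the classes in the order $1,2,\dots,K$ gives the \textit{greedy fractions}
\begin{equation}
\bar\theta_k=1\ \ (k<m),\qquad
\bar\theta_m=\min\left(\frac{E-e_{m-1}}{q_m\epsilon_m},1\right),\qquad
\bar\theta_k=0\ \ (k>m).
\label{eq:greedy}
\end{equation}
If $\epsilon_m=0$, which forces $m=K$, we read $\bar\theta_m=1$. By construction, these fractions meet the energy constraint and $\bar\theta_1>0$. Moreover, unless all of them equal $1$, we have
\begin{equation}
\epsilon_m>0\quad\text{and}\quad\sum_{k=1}^K q_k\epsilon_k\bar\theta_k=E.
\label{eq:tight}
\end{equation}

\subsection{The Ordered Variance/Cost Case}
\begin{proposition}[Liu, Simeone and Erkip]\label{prop:main}
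Assume $\sigma_1^2>\dots>\sigma_K^2$ and $\epsilon_1\leq\dots\leq\epsilon_K$, and let $e_{m-1}<E\leq e_m$. Define the number $p$ of sensed classes as follows.
\begin{enumerate}
\item If $r_{l-1}<R\leq r_l$ for some $1\leq l\leq m-1$, let $p=l$.
\item If $R>r_{m-1}$, let $p=m$.
\end{enumerate}
Then problem (\ref{eq:problem}) is solved by giving each source of class $k\leq p$ the fraction $\theta_k^*=\bar\theta_k$ and the rate
\begin{equation}
R_k^*=\frac{\theta_k^*}{\sum_{j=1}^{p}q_j\theta_j^*}
\left(R+\frac12\sum_{j=1}^{p}q_j\theta_j^*\log_2\frac{\sigma_k^2}{\sigma_j^2}\right),
\label{eq:rates}
\end{equation}
and by setting $\theta_k^*=R_k^*=0$ for $k>p$.
\end{proposition}
\begin{IEEEproof}
Pricing the rate reduces the claim to a linear inequality in the sampling fractions. The complete argument is given in Appendix A.
\end{IEEEproof}

\begin{remark}
In case 1, all the sensed classes have $\theta_k^*=1$, so (\ref{eq:rates}) covers both rate formulas of \cite[Proposition 1]{LSE}. When all the costs vanish, we have $m=K$ and recover classical reverse water-filling \cite[Corollary 1]{LSE}.
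\end{remark}

The two cases describe one rule: take the greedy fractions, and reverse water-fill over the measured samples. In case 1, the rate runs out before class $m$ is reached, and the classes that receive no bits need not be measured. In case 2, every measured sample receives bits.

For example, let $K=2$, $q_1=q_2=1$, $(\sigma_1^2,\sigma_2^2)=(4,1)$, $(\epsilon_1,\epsilon_2)=(1,2)$, $E=2$ and $R=5/2$. The energy pays for all of source 1 and half of source 2. Describing the measured samples with the common distortion $1/4$ takes two bits per sample of source 1 and one bit per sample of source 2. This gives $(R_1^*,R_2^*)=(2,1/2)$, which exhausts the rate, and a total distortion of $7/8$.

\subsection{The General Case}
We now let the costs be in any order. The allocation of Proposition \ref{prop:main} is still defined, and it can remain optimal even if the sources with larger variances cost more to sense.

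\begin{proposition}\label{prop:general}
Assume $\sigma_1^2>\dots>\sigma_K^2$ and $\epsilon_k>0$ for all $k$. The allocation of Proposition \ref{prop:main} solves (\ref{eq:problem}) for all $E>0$ and $R>0$ if and only if
\begin{equation}
\frac{\sigma_1^2}{\epsilon_1}\geq\dots\geq\frac{\sigma_K^2}{\epsilon_K}.
\label{eq:ratio}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Sufficiency requires changing one line of Appendix A, and necessity follows by letting $R$ grow. See Appendix B.
\end{IEEEproof}

For instance, with $(\sigma_1^2,\sigma_2^2)=(2,1)$ and $\epsilon_2=1$, Proposition \ref{prop:main} covers $\epsilon_1\leq 1$, whereas the allocation is optimal for all budgets exactly when $\epsilon_1\leq 2$. The example solved numerically in \cite[Section III-B]{LSE} has $\epsilon_1=3$ and lies outside this range.

\section{Conclusions}
For parallel Gaussian sources with separate energy and rate budgets and with ordered variances and costs, we derived the optimal allocation of \cite{LSE} from one scalar maximization and a comparison of signs. For positive costs, we also showed that ordered variance-to-cost ratios are exactly what makes this allocation optimal for all budgets. A natural next step is to apply the same approach to sensing costs that depend on the compression rate.

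\appendices
\section{Proof of Proposition \ref{prop:main}}
\subsection{Overview of the Proof}
We first rewrite the rates (\ref{eq:rates}) in terms of a water level, which shows that the claimed allocation is feasible. We then show that its distortion $D^*$ is at most the distortion $D$ of any feasible allocation.

\subsection{Identifying the Water Level}
The function $W(x)=\frac12\sum_k q_k\bar\theta_k\log_2^+(\sigma_k^2/x)$ decreases continuously and strictly from $+\infty$ to $0$ on $(0,\sigma_1^2]$. Let $d$ be the solution of $W(d)=R$, and put
\begin{equation}
\rho_k=\frac12\log_2^+\frac{\sigma_k^2}{d},\qquad\text{so that}\qquad
\sum_{j=1}^K q_j\bar\theta_j\rho_j=R.
\label{eq:level}
\end{equation}
Since $W(\sigma_{j+1}^2)=r_j$ for $0\leq j\leq m-1$, we have $\sigma_{l+1}^2\leq d<\sigma_l^2$ in case 1 and $d<\sigma_m^2$ in case 2. In both cases, $\bar\theta_j\rho_j=0$ for $j>p$, and $\rho_j=\rho_k-\frac12\log_2(\sigma_k^2/\sigma_j^2)$ for $j,k\leq p$. Substituting in the sum in (\ref{eq:level}) and solving for $\rho_k$ shows that
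\[
R_k^*=\bar\theta_k\rho_k\quad\text{for all }k.
\]
Together with $\theta_k^*\leq\bar\theta_k$, this proves feasibility. The fractions $\theta_k^*$ and $\bar\theta_k$ differ only where the rate is zero, and $f(\theta,0)=1$ for every $\theta$. Hence $D^*=\sum_k q_k\sigma_k^2f(\bar\theta_k,\bar\theta_k\rho_k)$.

\subsection{Bounding the Distortion}
Set the rate price to $\alpha=(2\ln2)d$, and define the net gain of a sample of class $k$ as
\begin{equation}
g_k=\max_{\rho\geq0}\left\{\sigma_k^2(1-2^{-2\rho})-\alpha\rho\right\}.
\label{eq:gain}
\end{equation}
The expression in braces has derivative $(2\ln2)(\sigma_k^22^{-2\rho}-d)$, so the maximum is attained at $\rho=\rho_k$. The expression is nondecreasing in $\sigma_k^2$ and vanishes at $\rho=0$, so $g_1\geq\dots\geq g_K\geq0$. For all $\theta\in[0,1]$ and $r\geq0$, we have
\begin{equation}
\sigma_k^2\bigl(1-f(\theta,r)\bigr)\leq g_k\theta+\alpha r,\qquad\text{with equality if }r=\theta\rho_k.
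\label{eq:key}
\end{equation}
Indeed, for $\theta>0$, take $\rho=r/\theta$ in (\ref{eq:gain}) and multiply by $\theta$. For $\theta=0$, the inequality reads $0\leq\alpha r$.

Sum (\ref{eq:key}) over the sources of any feasible allocation, whose total rate is at most $R$. Subtract the corresponding equalities for the pairs $(\bar\theta_k,\bar\theta_k\rho_k)$, whose total rate is $R$. This gives
\begin{equation}
D^*-D\leq\sum_{k,i}g_k(\theta_{k,i}-\bar\theta_k).
\label{eq:linear}
\end{equation}
If all the $\bar\theta_k$ equal $1$, no term on the right is positive and we are done. Otherwise, (\ref{eq:tight}) holds, and we put $\beta=g_m/\epsilon_m\geq0$. As the gains are nonincreasing and the costs are nondecreasing,
\begin{equation}
g_k\geq\beta\epsilon_k\ \text{ for }k\leq m,\qquad g_k\leq\beta\epsilon_k\ \text{ for }k\geq m.
\label{eq:signs}
\end{equation}
Since $\bar\theta_k=1$ for $k<m$ and $\bar\theta_k=0$ for $k>m$, it follows that $(g_k-\beta\epsilon_k)(\theta_{k,i}-\bar\theta_k)\leq0$ for every source. Therefore, by (\ref{eq:linear}) and (\ref{eq:tight}),
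\[
D^*-D\leq\beta\sum_{k,i}\epsilon_k(\theta_{k,i}-\bar\theta_k)
=\beta\Bigl(\sum_{k,i}\epsilon_k\theta_{k,i}-E\Bigr)\leq0,
\]
which proves the proposition.

\section{Proof of Proposition \ref{prop:general}}
Suppose that (\ref{eq:ratio}) holds. Appendix A uses the order on the costs only to obtain (\ref{eq:signs}). By (\ref{eq:gain}),
\[
\frac{g_k}{\epsilon_k}=\frac{\sigma_k^2}{\epsilon_k}\cdot
\max_{\rho\geq0}\left\{1-2^{-2\rho}-\frac{\alpha\rho}{\sigma_k^2}\right\}.
\]
Both factors are nonnegative and nonincreasing in $k$. Hence $g_k/\epsilon_k$ is nonincreasing, (\ref{eq:signs}) still holds, and the allocation is optimal.

Conversely, suppose that $\sigma_k^2/\epsilon_k<\sigma_{k+1}^2/\epsilon_{k+1}$ for some $k<K$, and take $E=e_k$. The allocation of Proposition \ref{prop:main} senses no class beyond the $k$th, so its distortion is at least $T=\sum_{j>k}q_j\sigma_j^2$ for every $R$. Let $\delta=\min(q_k\epsilon_k,q_{k+1}\epsilon_{k+1})>0$. Consider the allocation that fully senses the classes $j<k$, gives classes $k$ and $k+1$ the fractions $1-\delta/(q_k\epsilon_k)$ and $\delta/(q_{k+1}\epsilon_{k+1})$, senses nothing else, and assigns rate $R/Q$ to every source. This allocation is feasible. Since $f(\theta,r)\to1-\theta$ as $r\to\infty$, its distortion tends to
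\[
T+\delta\left(\frac{\sigma_k^2}{\epsilon_k}-\frac{\sigma_{k+1}^2}{\epsilon_{k+1}}\right)<T
\]
as $R\to\infty$. Thus the allocation of Proposition \ref{prop:main} is not optimal for large $R$.

\begin{thebibliography}{9}
\bibitem{LSE} X. Liu, O. Simeone, and E. Erkip, ``Energy-efficient sensing and communication of parallel Gaussian sources,'' arXiv:1202.4098, 2012.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Hoboken, NJ: Wiley, 2006, Sec. 10.3.3.
\bibitem{LSE2} X. Liu, O. Simeone, and E. Erkip, ``Lossy computing of correlated sources with fractional sampling,'' arXiv:1206.1389, 2012.
\bibitem{OGE} O. Orhan, D. G\"und\"uz, and E. Erkip, ``Source-channel coding under energy, delay and buffer constraints,'' arXiv:1408.2302, 2014.
\bibitem{KEG} A. Kipnis, Y. C. Eldar, and A. J. Goldsmith, ``Fundamental distortion limits of analog-to-digital compression,'' arXiv:1601.06421, 2016.
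\bibitem{Everett} H. Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol. 11, no. 3, pp. 399--417, 1963.
\bibitem{SG} Y. Shoham and A. Gersho, ``Efficient bit allocation for an arbitrary set of quantizers,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 36, no. 9, pp. 1445--1453, 1988.
\bibitem{Dantzig} G. B. Dantzig, ``Discrete-variable extremum problems,'' \emph{Oper. Res.}, vol. 5, no. 2, pp. 266--277, 1957.
\end{thebibliography}
\end{document}
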